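\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{pro}{Proposition}[section]
\newtheorem{pr}{Problem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{as}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\B}{\mathfrak{B}}

\begin{document}

\title{\bf Sharp bounds on the cost of limiting job changes in portfolio selection with retirement and a borrowing constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much utility is lost when the borrowing-constrained worker of Jeon and Koo (2021) may change jobs at most $N$ times. The market has constant coefficients, the felicity function is smooth and satisfies Inada and integrability conditions, and initial wealth is below the retirement level. With two jobs, both used by the unrestricted optimum, the loss is asymptotic to an explicit constant times $N^{-2}$. For an arbitrary compact menu of jobs we find the loss up to constant factors, in terms of one integral computed from the unrestricted solution. Either no job change is needed, or the order of the loss lies between $N^{-2}$ and $N^{-1}$. For every $\alpha\in[1,2]$ we construct a menu whose loss has order exactly $N^{-\alpha}$. For $1<\alpha<2$ the menu is built from a Cantor set.
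\end{abstract}

\noindent{\em Keywords}: job switch, early retirement, borrowing constraint, portfolio selection, lower bound, rate of convergence, Cantor set

\section{Introduction}

This paper asks how many job changes a worker needs in order to come close to her optimal lifetime utility. The setting is that of \citet{JK}, in which an agent consumes, invests, moves freely between two jobs and retires once, and may not borrow against her wages. They solve this problem through a dual game between a singular controller and a stopper.

Their optimal job is determined by the side of a threshold on which a reflected geometric Brownian motion lies. Once the threshold is reached, the agent changes jobs infinitely often in an arbitrarily short time. It is natural to want an improved solution with a bounded number of changes. We show that no such solution is optimal when both jobs are used, and we find exactly how close one can get.

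Let $V$ be the unrestricted value and $V_N$ the value when every path may contain at most $N$ job changes. Throughout, the market coefficients are constant, the felicity function satisfies Assumption \ref{as:u}, and the initial wealth $x>0$ is below the retirement level. For two jobs, with the switching threshold strictly between the retirement and borrowing boundaries, Theorem \ref{thm:two} gives
$$
\lim_{N\to\infty}N^2\big(V(x)-V_N(x)\big)=\frac{9\gamma}{\theta^2\lambda^3}\,p .
$$
Here $\theta$ is the Sharpe ratio, $\gamma$ is the jump in felicity at the threshold, $p$ is the discounted probability of reaching the threshold before retirement, and $\lambda$ is an explicit function of the three boundaries. The limit is attained by a band of inaction that widens as the changes are used up.

The exponent $2$ depends on the menu of jobs. For a general compact menu, the satisfaction offered by the best job is a monotone function of the dual state, and so defines a measure $\nu$ on the working region. If $\nu=0$, one job suffices. Otherwise Theorem \ref{thm:main} expresses $V-V_N$, up to constant factors, through one integral built from $\nu$. The theorem needs no regularity of $\nu$. It implies that the loss is at least of order $N^{-2}$ and at most of order $N^{-1}$. Theorem \ref{thm:cantor} shows that every exponent in this range occurs, for every market and felicity function that we allow: a regular measure of dimension $d\in[0,1]$ gives the order $N^{-2/(1+d)}$.

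The capped problem is not convex, and the agent can try to save job changes by altering her consumption, her portfolio or her retirement date. For the lower bounds we evaluate all these deviations against the equilibrium shadow price of the \emph{unrestricted} game. This leaves a tracking problem with an exogenous state. For the upper bounds we must keep wealth non-negative while the agent holds the wrong job. We do so by absorbing the error in her saving rate into the drift of the dual state.

Free job switching was also studied by \citet{SKS} and \citet{LSS}. A continuum of labor choices appears in \citet{BMS} and, with retirement and a borrowing constraint, in \citet{HJO}. The non-increasing multiplier that we use is due to \citet{HP} and \citet{EJ}. Capping the number of switches is a standard way to approximate a switching problem (see \citet{BE}). The closest work we know is \citet{HJ}, on finitely many jobs with a fixed retirement date and the natural borrowing limit. For positive switching costs they prove that the capped values converge. They also bound the loss from costs of size $\eta$ by $O(\eta^{1/3})$, and they point out that infinitely many switches may be needed at zero cost (their Theorem 3.3 and Section 5.4). Their model differs from ours, and neither set of results contains the other.

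As a step towards the cap, we find the order of the loss from a utility fee $\eta$ per change. It is $\eta^{2/(3+d)}$ in dimension $d$. The end cases $\eta^{2/3}$ and $\eta^{1/2}$ correspond to the familiar cube-root and fourth-root bands of \citet{Dixit}, and we do not claim those two exponents as new. Rigorous small-cost results for fixed fees include \citet{AMS} and the lower bounds of \citet{CRT}, where the target to be tracked is a continuous It\^o process. Our target is an arbitrary monotone function of a diffusion and need not be a semimartingale. To our knowledge, the formula for general menus, the intermediate exponents, and the sharp rates and constant under a pathwise cap are new.

Section \ref{sec:model} sets up the model. Section \ref{sec:dual} gives the dual solution and two formulas for the loss of a strategy. Section \ref{sec:cost} proves the bounds and constructs the examples, and Section \ref{sec:end} concludes.

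\section{Model}\label{sec:model}

A job is a pair $a=(\epsilon_a,\kappa_a)$ of a wage and a level of satisfaction. The menu $\B$ is a non-empty compact subset of $(0,\infty)\times(0,1)$. The agent chooses consumption $c_t\ge0$, a job $\zeta_t\in\B$ and a retirement time $\tau\le\infty$. With discount rate $\delta>0$, her utility is
$$
U=\E\left[\int_0^\tau e^{-\delta t}u(\kappa_{\zeta_t}c_t)\,dt+\int_\tau^\infty e^{-\delta t}u(c_t)\,dt\right].
$$
\citet{JK} treat two jobs with $\epsilon_1>\epsilon_2$ and $\kappa_1<\kappa_2$.

\medskip\noindent{\bf Financial Market:} The interest rate is $r>0$. One stock has drift $\mu>r$ and volatility $\sigma>0$, and is driven by a Brownian motion $W$ whose augmented filtration we use. Put $\theta=(\mu-r)/\sigma$ and $\cH_t=\exp(-(r+\theta^2/2)t-\theta W_t)$.

\medskip\noindent{\bf Wealth and Admissibility:} If the amount $\pi_t$ is held in the stock, then
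\begin{equation}\label{eq:wealth}
dX_t=\big[rX_t+(\mu-r)\pi_t-c_t+\epsilon_{\zeta_t}\one_{\{t<\tau\}}\big]dt+\sigma\pi_t\,dW_t,\qquad X_0=x.
\end{equation}
A strategy is admissible if $\tau$ is a stopping time, $(c,\pi,\zeta)$ is progressively measurable, $c+\pi^2$ is locally integrable in time, and $X_t\ge0$ for all $t$. Let $V(x)$ be the supremum of $U$ over admissible strategies.

Let $n_1>1$ and $n_2<0$ be the roots of $\frac{\theta^2}{2}n^2+b_0n-\delta=0$, where $b_0=\delta-r-\theta^2/2$.

\begin{as}\label{as:u}
The function $u$ is $C^2$ on $(0,\infty)$, with $u'>0>u''$, $u'(0+)=\infty$ and $u'(\infty)=0$. We set $u(0)=u(0+)\ge-\infty$. The inverse $I$ of $u'$ satisfies $\int_0^1z^{-n_2}I(z)\,dz<\infty$.
\end{as}

This assumption is in force throughout. The integrability condition is that of \citet{JK}. The conditions on $u''$ and $u'(0+)$ are additional.

Call an admissible strategy \emph{discrete} if, on $[0,\tau)$, the process $\zeta$ is a right-continuous step function with finitely many jumps in bounded time. Its jump times $0<T_1<T_2<\cdots$ are the job changes. The initial job is chosen freely.

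\begin{pr}
Let $V_N(x)$ be the supremum of $U$ over discrete strategies that have at most $N$ job changes almost surely. Find the size of $V(x)-V_N(x)$ as $N\to\infty$.
\end{pr}

We also use $V^\eta(x)$, the supremum of $U-\eta\,\E\sum_ie^{-\delta T_i}$ over discrete strategies. The argument has four steps.
\begin{itemize}
\item[(Step 1)] Express the loss of a strategy as an accumulated regret along a dual state process.
\item[(Step 2)] Bound $V-V^\eta$ from below, and construct a rule that matches the bound.
\item[(Step 3)] Pass from the fee to the cap, and construct menus with prescribed exponents.
\item[(Step 4)] For two jobs, refine both bounds until their constants agree.
\end{itemize}

We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the market, $\delta$, $u$, $\B$ and $x$. They never depend on $\eta$, $N$ or the strategy.

\section{The Dual Problem and Regret}\label{sec:dual}

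\subsection{Dual Value Function}

Let $\tilde u(z)=\sup_{c>0}(u(c)-zc)$ and $\cL=\frac{\theta^2}{2}z^2\frac{d^2}{dz^2}+(\delta-r)z\frac{d}{dz}-\delta$. We use the following standard facts about a retired agent (\citet[Section 3.9]{KS} and \citet[Appendix A]{JK}). The function $J_R(z)=\E\int_0^\infty e^{-\delta t}\tilde u(ze^{\delta t}\cH_t)dt$ is finite and $C^2$, and
$$
\cL J_R+\tilde u=0,\qquad J_R'<0<J_R''.
$$
Her value at wealth $x>0$ is $\min_{z>0}(J_R(z)+zx)$, and it is attained.

For a job $a$ define
\begin{equation}\label{eq:phi}
\varphi_a(z)=\sup_{c>0}\big[u(\kappa_ac)+z(\epsilon_a-c)\big]
=\tilde u(z)+z\Big(\epsilon_a-\int_1^{1/\kappa_a}I(vz)\,dv\Big).
\end{equation}
The maximizer is $c_a(z)=I(z/\kappa_a)/\kappa_a$, and $\varphi_a'=\epsilon_a-c_a$. Put $\varphi=\max_{a\in\B}\varphi_a$ and $h=\varphi-\tilde u$. The function $\varphi$ is strictly convex. At a kink, a prime denotes the left derivative.

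A job is \emph{best} at $z$ if it attains $\varphi(z)$. Let $a(s)$ be the best job at $z=e^s$ with the largest satisfaction, and let $k(s)=\kappa_{a(s)}$. The regret rate of job $a$, and its value in money, are
$$
G_a(s)=\varphi(e^s)-\varphi_a(e^s)\ge0,\qquad g_a(s)=e^{-s}G_a(s).
$$

\begin{lem}\label{lem:best}
\begin{itemize}
\item[(a)] $h(z)/z$ increases strictly and continuously from $-\infty$ to a positive limit. We denote its zero by $\hat z$.
\item[(b)] $k$ is non-increasing and left-continuous, and $\varphi'(e^s)=\varphi'_{a(s)}(e^s)$.
\item[(c)] $g_a$ is locally Lipschitz, and $g_a'(s)=\omega_a(s)(\kappa_a-k(s))$, where $\omega_a(s)\asymp1$ uniformly for $a\in\B$ and $s$ in a compact set.
\end{itemize}
\end{lem}

\begin{proof}
The last bracket in \eqref{eq:phi} has $z$-derivative $\int_1^{1/\kappa_a}v|I'(vz)|dv$, which is positive and strictly decreasing in $\kappa_a$. Positivity, the Inada conditions and compactness give (a). If $\kappa_a>\kappa_{a'}$ and $\varphi_a(z)\le\varphi_{a'}(z)$, then $\varphi_a<\varphi_{a'}$ on $(z,\infty)$. Hence $k$ is non-increasing. It is left-continuous because a limit of best jobs is best.

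The left derivative of a maximum over a compact $C^1$ family is the least derivative among the maximizers. Here that is the derivative for $a(s)$. This proves (b) and gives $g_a'(s)=\int_{1/\kappa_a}^{1/k(s)}ve^s|I'(ve^s)|dv$, from which (c) follows.
\end{proof}

\begin{pro}\label{pro:J}
There are $0<z_R<z_B<\infty$ and $J\in C^1(0,z_B]$ with the following properties.
\begin{itemize}
\item[(a)] $J=J_R$ and $h<0$ on $(0,z_R]$.
\item[(b)] On $[z_R,z_B]$, $J''$ is Lipschitz and $\cL J+\varphi=0$. Moreover $J'(z_B)=J''(z_B)=0$ and $\varphi'(z_B)>0$.
\item[(c)] On $[z_R,z_B]$, $J(z)-J_R(z)\gtrsim(z-z_R)^2$ and $J''(z)\gtrsim z_B-z$.
\end{itemize}
\end{pro}

For two jobs, $J$ is the value of the game solved by \citet[Section 4]{JK}. Appendix \ref{app} proves the proposition for every menu.

Put $s_R=\log z_R$, $s_B=\log z_B$, $x_R=-J'(z_R)$ and $P(s)=(J-J_R)(e^s)$. For $x\in[0,x_R]$ let $y\in[z_R,z_B]$ solve $J'(y)=-x$, and set $\Phi(x)=J(y)+xy$. Then $\Phi(x_R)$ is the value of a retired agent with wealth $x_R$.

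In the variable $s=\log z$, the operator $\cL$ becomes $\hL=\frac{\theta^2}{2}\frac{d^2}{ds^2}+b_0\frac{d}{ds}-\delta$. It annihilates
\begin{equation}\label{eq:ppm}
p_-(s)=e^{n_1(s-s_R)}-e^{n_2(s-s_R)},\qquad p_+(s)=n_1e^{n_2(s-s_B)}-n_2e^{n_1(s-s_B)}.
\end{equation}
On $[s_R,s_B]$, $p_-$ increases from $0$, while $p_+$ is positive and decreasing with $p_+'(s_B)=0$.

\subsection{Two Formulas for the Loss}

The equilibrium shadow price is $Z^*_t=ye^{\delta t}\cH_t\cD^*_t$, where
$$
\cD^*_t=\min\Big\{1,\ \inf_{v\le t}\frac{z_B}{ye^{\delta v}\cH_v}\Big\}.
$$
Thus $\xi^*=\log Z^*$ is a Brownian motion with drift $b_0$ and variance rate $\theta^2$, reflected downwards at $s_B$. It does not depend on the agent's strategy.

\begin{lem}\label{lem:regret}
Every admissible strategy satisfies
$$
\Phi(x)-U\ge\E\left[\int_0^\tau e^{-\delta t}G_{\zeta_t}(\xi^*_t)\,dt+\one_{\{\tau<\infty\}}e^{-\delta\tau}P(\xi^*_\tau)\right].
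$$
\end{lem}

\begin{proof}
Up to time $\tau$, the process $e^{-\delta t}Z^*_tX_t+\int_0^te^{-\delta v}Z^*_v(c_v-\epsilon_{\zeta_v})dv$ is a local supermartingale, since $X\ge0$ and $\cD^*$ is non-increasing. It is bounded below by a multiple of the integrable variable $-\int_0^\infty\cH_vdv$. Fatou's lemma gives
$$
\E\left[\int_0^\tau e^{-\delta t}Z^*_t(c_t-\epsilon_{\zeta_t})dt+\one_{\{\tau<\infty\}}e^{-\delta\tau}Z^*_\tau X_\tau\right]\le xy.
$$
The conditional utility from $\tau$ onwards is at most $J_R(Z^*_\tau)+Z^*_\tau X_\tau$. With \eqref{eq:phi}, this yields
\begin{equation}\label{eq:weak}
U\le xy+\E\left[\int_0^\tau e^{-\delta t}\varphi_{\zeta_t}(Z^*_t)dt+\one_{\{\tau<\infty\}}e^{-\delta\tau}J_R(Z^*_\tau)\right].
\end{equation}
On $(0,z_B]$ we have $\cL J+\varphi\le0$ almost everywhere, and the functions $\varphi_a$, $J_R$ and $J$ have a common lower bound. Since $J'(z_B)=0$, It\^o's formula, localization and Fatou's lemma give
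$$
J(y)\ge\E\left[\int_0^\tau e^{-\delta t}\varphi(Z^*_t)dt+\one_{\{\tau<\infty\}}e^{-\delta\tau}J(Z^*_\tau)\right].
$$
This expectation and the one in \eqref{eq:weak} are therefore finite, and we may subtract.
\end{proof}

The second formula is an identity. It applies to strategies driven by a dual state with a modified drift.

\begin{lem}\label{lem:feedback}
Suppose that $\xi_0=\log y$ and that, up to its first visit $\tau$ to $s_R$, the adapted process $\xi\le s_B$ satisfies
\begin{equation}\label{eq:xi}
d\xi_t=(b_0+b_t)dt-\theta\,dW_t+d\log\cD_t .
\end{equation}
Here $b$ is bounded, and $\cD$ is continuous, non-increasing and constant while $\xi<s_B$. Put $Z=e^\xi$. Suppose that $\zeta$ and $c$ are progressively measurable, that $c$ lies between positive constants, and that
\begin{equation}\label{eq:b}
b_tZ_tJ''(Z_t)=\varphi'(Z_t)-\epsilon_{\zeta_t}+c_t .
\end{equation}
Then, up to $\tau$, $X=-J'(Z)\ge0$ solves \eqref{eq:wealth} with $\pi=\theta ZJ''(Z)/\sigma$. For every stopping time $T\le\tau$,
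\begin{equation}\label{eq:identity}
\Phi(x)=\E\left[\int_0^Te^{-\delta t}\big(u(\kappa_{\zeta_t}c_t)+\cG_t\big)dt+e^{-\delta T}\Phi(X_T)\right],
\end{equation}
where $\cG_t=\varphi(Z_t)-u(\kappa_{\zeta_t}c_t)-Z_t(\epsilon_{\zeta_t}-c_t)\ge0$.
\end{lem}

\begin{proof}
Differentiating $\cL J+\varphi=0$ gives, almost everywhere,
\begin{equation}\label{eq:diff}
\tfrac{\theta^2}{2}z^2J'''+(\delta-r+\theta^2)zJ''-rJ'+\varphi'=0 .
\end{equation}
It\^o's formula applies to $J'$ because $J''$ is Lipschitz. The reflection term vanishes because $J''(z_B)=0$. Hence
$$
dX=\big[rX+\theta^2ZJ''+\varphi'-bZJ''\big]dt+\theta ZJ''dW,
$$
which is \eqref{eq:wealth} by \eqref{eq:b}. Next, $\Phi(X)=v(Z)$ for $v=J-zJ'$. We have $v'=-zJ''$ and $\cL v=z\varphi'-\varphi$. By \eqref{eq:b},
$$
\cL v(Z)+bZv'(Z)=Z(\epsilon_\zeta-c)-\varphi(Z)=-u(\kappa_\zeta c)-\cG .
$$
All these terms are bounded, so It\^o's formula for $e^{-\delta t}v(Z_t)$ gives \eqref{eq:identity}.
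\end{proof}

If the agent holds job $a$ and consumes $c_a(Z)$, then
\begin{equation}\label{eq:usual}
\cG=G_a(\xi),\qquad b=\frac{G_a'(\xi)}{Z^2J''(Z)} .
\end{equation}
Both vanish when $\zeta=a(\xi)$. If she uses this job process and retires at $\tau$, the two lemmas show that $V=\Phi$ on $[0,x_R]$ and that her strategy is optimal. For two jobs this recovers \citet[Theorem 4.2]{JK}. From now on we fix $x\in(0,x_R)$.

Our rules consist of \emph{steps}. In a step the job is fixed and $\xi$ runs until it leaves an interval. The drift $b$ is a bounded Borel function of $\xi$ that vanishes near $s_B$. Away from $s_B$, equation \eqref{eq:xi} has bounded measurable drift and constant non-zero diffusion coefficient, so it has a unique strong solution \citep{Zv}. Near $s_B$ it is solved by Skorokhod reflection. Pasting these solutions defines the step.

The agent retires when $\xi$ reaches $s_R$, and then follows the optimal plan of a retired agent. At an earlier time $T$ she may instead \emph{give up}: she keeps her job forever, consumes her wage and holds no stock. This has continuation utility $u(\kappa_a\epsilon_a)/\delta$, which is bounded over $\B$. By \eqref{eq:identity},
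\begin{equation}\label{eq:loss}
V(x)-U\le\E\int_0^Te^{-\delta t}\cG_t\,dt+C\,\E\big[e^{-\delta T}\one_{\{T<\tau\}}\big].
\end{equation}

\section{The Cost of Limiting Job Changes}\label{sec:cost}

Let $\nu$ be the measure $-dk$ restricted to $(s_R,s_B)$. Thus
$$
\nu([s,s'))=k(s)-k(s')\qquad\text{for }s_R<s<s'\le s_B,
$$
and the total mass of $\nu$ is less than $1$. If $\nu=0$, then $a(\cdot)$ is constant on $(s_R,s_B]$, and so $V_0(x)=V(x)$. In the rest of this section we assume $\nu\ne0$.

\subsection{Heuristic Derivation of the Loss}

This paragraph only motivates the definitions. Suppose the agent keeps one job while the state crosses an interval of radius $t$ and $\nu$-mass $m$. Her regret rate is about $tm$, for a time of about $t^2$. A fee $\eta$ is therefore worth paying when $t^3m$ is about $\eta$, and she then changes jobs at a rate of about $t^{-2}$. The expected time spent near $s$ before retirement has density comparable to $s-s_R$.

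Accordingly, define
\begin{equation}\label{eq:M}
\rho_\eta(s)=\min\big\{t>0:\ t^3\nu([s-t,s+t])\ge\eta\big\},\qquad
M(\eta)=\int_{s_R}^{s_B}\frac{s-s_R}{\rho_\eta(s)^2}\,ds .
\end{equation}
Local scales of this type are known in spectral theory as Otelbaev functions (see \citet{MO}).

\subsection{Properties of $M$}

We write $\rho$ for $\rho_\eta$. Directly from the definition, $\rho$ is $1$-Lipschitz, $\rho\ge\eta^{1/3}$, and $\rho\lesssim1$ on $[s_R,s_B]$ for $\eta\le1$. Also $\rho_\eta\le\rho_{t\eta}\le t^{1/3}\rho_\eta$ for $t\ge1$. So $M$ is continuous and non-increasing, and $M(\infty)=0$.

\begin{lem}\label{lem:range}
For small $\eta$, $\ \eta^{-1/3}\lesssim M(\eta)\lesssim\eta^{-1/2}$.
\end{lem}

\begin{proof}
Let $t=\eta^{1/4}$. If $\rho(s)\le t$, then $\rho(s)^3\nu([s-t,s+t])\ge\eta$. Thus, for every $s$,
$$
\rho(s)^{-2}\le t^{-2}+\big(\nu([s-t,s+t])/\eta\big)^{2/3}.
$$
Since $\int\nu([s-t,s+t])ds\le2t$, Jensen's inequality gives the upper bound.

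Let $m(s)=\nu([s-\rho(s)/2,s+\rho(s)/2])$. Then $m(s)^3\le m(s)\le8\eta/\rho(s)^3$, so $1/\rho\ge m/(2\eta^{1/3})$. By Fubini's theorem,
$$
2\eta^{1/3}M(\eta)\ge\int\nu(dv)\int_{s_R}^{s_B}\one_{\{|s-v|\le\rho(s)/2\}}\frac{s-s_R}{\rho(s)}\,ds .
$$
For $\nu$-almost every $v$, we have $\rho_\eta(v)\to0$ as $\eta\to0$. If $|s-v|\le\rho(v)/3$, the indicator equals $1$ and $\rho(s)\le4\rho(v)/3$. So the inner integral is eventually at least $(v-s_R)/2$. Fatou's lemma gives the lower bound.
\end{proof}

\begin{lem}\label{lem:cover}
For small $\eta$ there are finitely many points $t_j$, with radii $\rho_j=\rho(t_j)$, such that the intervals $B_j=(t_j-3\rho_j,t_j+3\rho_j)$ are disjoint, $B_j\subset(s_R+3\rho_j,s_B)$, and
$$
\sum_j\frac{t_j-s_R}{\rho_j}\gtrsim M(\eta),\qquad\sum_j\frac1{\rho_j}\lesssim\eta^{-1/2}.
$$
\end{lem}

\begin{proof}
We use a Vitali-type selection, smallest radius first. Start with $F_0=[s_R,s_B]$. Let $t_j$ minimize $\rho$ on the compact set $F_{j-1}$, and put
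$$
F_j=\{s\in F_{j-1}:|s-t_j|\ge3\rho(s)+3\rho_j\}.
$$
The $B_j$ are disjoint and $\rho_j\ge\eta^{1/3}$, so $F_n$ is empty for some $n$. Disjointness also gives $\sum\rho_j\lesssim1$ and $\sum\eta\rho_j^{-3}\le1$. By H\"older's inequality, $n\lesssim\eta^{-1/4}$ and $\sum\rho_j^{-1}\lesssim\eta^{-1/2}$.

On $F_{j-1}\setminus F_j$ we have $\rho(s)\ge\max\{\rho_j,|s-t_j|/6\}$. Using $s-s_R\le t_j-s_R+|s-t_j|$ and integrating, we get
$$
M(\eta)\lesssim\sum_j\frac{t_j-s_R}{\rho_j}+n\log\frac1\eta .
$$
Discard the indices with $t_j-s_R<6\rho_j$. This reduces the sum by at most $6n$. At most one $B_j$ contains $s_B$, and we discard it too. For that index, either $\rho_j>\eta^{1/4}$, or $\eta\rho_j^{-3}\le\nu([s_B-4\eta^{1/4},s_B))$, which tends to $0$. In both cases $1/\rho_j=o(\eta^{-1/3})$. The discarded terms and $n\log(1/\eta)$ are thus $o(\eta^{-1/3})$, which is $o(M(\eta))$ by Lemma \ref{lem:range}.
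\end{proof}

For real $N>0$, let $\eta_N$ be the largest solution of $M(\eta)=N$. Then $\eta_N\to0$ as $N\to\infty$.

\begin{lem}\label{lem:doubling}
There is $N_0$ such that $\eta_{tN}\gtrsim t^{-4}\eta_N$, uniformly in $t\ge1$ and $N\ge N_0$.
\end{lem}

\begin{proof}
Take the points of Lemma \ref{lem:cover}, and divide $[t_j-\rho_j,t_j+\rho_j]$ into $m$ equal closed intervals. One of them has mass at least $\eta/(m\rho_j^3)$. At its center $\rho_{\eta/m^4}\le\rho_j/m$, so $\rho_{\eta/m^4}\le2\rho_j/m$ on the whole of it. Its contribution to $M(\eta/m^4)$ is therefore $\gtrsim m(t_j-s_R)/\rho_j$. Summing over $j$ gives $M(\eta/m^4)\gtrsim mM(\eta)$. Now take $\eta=\eta_N$ and an integer $m\asymp t$ large enough that $M(\eta_N/m^4)\ge tN$.
\end{proof}

\subsection{Verification I: The Lower Bound}

\begin{pro}\label{pro:lower}
For small $\eta$, $\ V(x)-V^\eta(x)\gtrsim\eta M(\eta)$.
\end{pro}

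\begin{proof}
Fix a discrete strategy. Let $T$ be the minimum of $\tau$ and the first time $\xi^*$ hits $s_R$. It is finite almost surely. By Lemma \ref{lem:regret} and $P(s_R)=0$, it suffices to prove $\E\Gamma\gtrsim\eta M(\eta)$ for
$$
\Gamma=\int_0^Te^{-\delta t}G_{\zeta_t}(\xi^*_t)dt+\eta\sum_ie^{-\delta T_i}+e^{-\delta T}P(\xi^*_T).
$$
Take the intervals of Lemma \ref{lem:cover}. An \emph{episode} of type $j$ begins at a time $\alpha$ when $\xi^*$ hits $t_j$, and ends at the next exit time $\alpha'$ from $B_j$. The next episode of that type begins at the next visit to $t_j$. The time intervals $[\alpha,\alpha')$ of all episodes of all types are disjoint.

\medskip\noindent{\bf (i) Cost of an episode.} Suppose $\alpha<T$, and let $a=\zeta_\alpha$. Charge to the episode the regret on $[\alpha,\alpha'\wedge T)$, the fees paid in $(\alpha,\alpha')$, and half the last term of $\Gamma$ if $T<\alpha'$. In that last case $\xi^*_T-s_R\ge3\eta^{1/3}$, so $P(\xi^*_T)\ge2\eta$ for small $\eta$, by Proposition \ref{pro:J}(c). Whatever the agent does, the charge is therefore at least
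\begin{equation}\label{eq:charge}
e^{-\delta\alpha'}\min\Big\{\eta,\ \int_\alpha^{\alpha'}G_a(\xi^*_t)dt\Big\}.
\end{equation}

We have $\nu([t_j-\rho_j,t_j+\rho_j])\ge\eta/\rho_j^3$. So either $\kappa_a-k\ge\eta/(2\rho_j^3)$ to the right of $t_j+\rho_j$, or $k-\kappa_a\ge\eta/(2\rho_j^3)$ to the left of $t_j-\rho_j$. Since $g_a\ge0$, Lemma \ref{lem:best}(c) shows that $G_a\gtrsim\eta/\rho_j^2$ on at least one of
$$
(t_j+2\rho_j,t_j+3\rho_j),\qquad(t_j-3\rho_j,t_j-2\rho_j).
$$
During the episode $\xi^*$ is a Brownian motion with constant drift. Rescale space by $\rho_j$ and time by $\rho_j^2$. The rescaled drift is bounded, because $\rho_j\lesssim1$. Hence, with conditional probability bounded below, $\xi^*$ spends time at least $\rho_j^2$ in the chosen interval and $\alpha'-\alpha\le2\rho_j^2$. So the conditional expectation of \eqref{eq:charge} at time $\alpha$ is $\gtrsim\eta e^{-\delta\alpha}$.

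Let $\mathcal N_j$ be the sum of $e^{-\delta\alpha}$ over the episodes of type $j$ with $\alpha<T$. We have shown that
\begin{equation}\label{eq:episodes}
\E\Gamma\gtrsim\eta\sum_j\E\mathcal N_j+\E\big[e^{-\delta T}(\xi^*_T-s_R)^2\big].
\end{equation}

\noindent{\bf (ii) Number of episodes.} Let $q_j(s)=p_-(s\wedge t_j)\,p_+(s\vee t_j)$. Then $\hL q_j=0$ off $t_j$, $q_j'(s_B)=0$, and the jump of $q_j'$ at $t_j$ is bounded. The local time of $\xi^*$ at $t_j$ grows only during episodes of type $j$. By Tanaka's formula, its expected growth in one episode is $\lesssim\rho_j$. The It\^o--Tanaka formula therefore gives
$$
q_j(\xi^*_0)-\E\big[e^{-\delta T}q_j(\xi^*_T)\big]\lesssim\rho_j\,\E\mathcal N_j .
$$
We have $q_j(s)\lesssim s-s_R$. Since $\xi_0^*>s_R$, we also have $q_j(\xi^*_0)\gtrsim t_j-s_R$. Divide by $\rho_j$, sum, and use Lemma \ref{lem:cover} in \eqref{eq:episodes}. With $D=\xi^*_T-s_R$, this gives
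$$
\E\Gamma\ge C^{-1}\eta M(\eta)+\E\big[e^{-\delta T}\big(C^{-1}D^2-C\eta^{1/2}D\big)\big]\ge C^{-1}\eta M(\eta)-C^3\eta/4 .
$$
Since $M(\eta)\to\infty$, the proof is complete.
\end{proof}

\subsection{Verification II: A Matching Rule}

\begin{pro}\label{pro:upper}
For small $\eta$ and every starting point in $(s_R,s_B]$, there is a rule that ends in retirement and satisfies
$$
\E\int_0^\tau\cG_t\,dt\lesssim\eta M(\eta),\qquad\E[\text{number of steps}]\lesssim M(\eta).
$$
The constants do not depend on the starting point.
\end{pro}

\begin{proof}
{\bf (i) The grid.} Let $\bar\rho(s)=\min\{\rho(s),\,s_B-s+\eta^{1/3}\}$. This function is $1$-Lipschitz, and Lemma \ref{lem:range} gives
\begin{equation}\label{eq:Mbar}
\int_{s_R}^{s_B}\frac{s-s_R}{\bar\rho(s)^2}ds\lesssim M(\eta)+\eta^{-1/3}\lesssim M(\eta).
\end{equation}
Put $s_0=s_B$. While $s_i>s_R$, put $l_i=\bar\rho(s_i)$ and $s_{i+1}=s_i-l_i/4$. For each such $i\ge1$, define the cell $\cC_i=[s_{i+1},s_{i-1}]\cap[s_R,s_B]$, and let $\nu_i=\nu(\cC_i)$.

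Since $3/4\le l_i/l_{i-1}\le5/4$, both distances $|s_{i\pm1}-s_i|$ lie in $[l_i/5,l_i/3]$. Consequently
$$
\bar\rho\asymp l_i\ \text{ on }\cC_i,\qquad\nu_i\le27\eta/l_i^3,\qquad\sum_i\nu_i\le3 .
$$
Also $s_1=s_B-\eta^{1/3}/4$, so $\bar\rho(s)\le5(s_B-s)$ for $s\le s_1$.

\medskip\noindent{\bf (ii) The rule.} In cell $i\ge2$, the agent holds job $a(s_i)$ until $\xi$ hits $s_{i-1}$ or $s_{i+1}$. In cell $1$, she holds $a(s_B)$ until $\xi$ hits $s_2$. The next step uses the cell whose index is that of the point hit. The first step uses the cell with $s_{i+1}<\xi_0\le s_i$, or cell $1$ if $\xi_0>s_1$. She retires at $s_R$. Except in a thin layer specified below, she consumes $c_a(Z)$ in job $a$.

The job $a$ of cell $i$ is best at a point of $\cC_i$. Lemma \ref{lem:best}(c) thus gives $|G_a'|\lesssim\nu_i$ and $G_a\lesssim l_i\nu_i$ on $\cC_i\setminus\{s_R\}$. By \eqref{eq:usual} and Proposition \ref{pro:J}(c),
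\begin{equation}\label{eq:cell}
\cG\lesssim\eta/\bar\rho(\xi)^2,\qquad\text{and}\qquad|b|\lesssim\nu_i/l_i\ \text{ when }\xi\le s_1 .
\end{equation}

On $(s_1,s_B]$ the job is $a=a(s_B)$. Because $k$ is monotone, there we have
$$
-g_a'(s)\gtrsim k(s)-k(s_B),\qquad g_a(s)\lesssim\eta^{1/3}\big(k(s)-k(s_B)\big).
$$
So for small $\eta$ we get $G_a'=e^s(g_a+g_a')\le0$, and hence $b\le0$. This drift may be unbounded near $s_B$. In the layer $(s_B-\eta,s_B]$ we therefore let the agent consume
$$
\epsilon_a-\varphi'(Z)=c_a(Z)-G_a'(\xi)/Z\ge c_a(Z).
$$
Then $b=0$ and $\cG\lesssim1$ in the layer. For fixed $\eta$ the drift is now bounded. Each completed step after the first moves $\xi$ by at least $\eta^{1/3}/5$, so the steps do not accumulate, and Lemma \ref{lem:feedback} applies.

\medskip\noindent{\bf (iii) Occupation times.} At all times $b_0+b_t\le B(\xi_t)$, where $B=|b_0|+C\sum_i(\nu_i/l_i)\one_{\cC_i}$. Note that $\int_{s_R}^{s_B}B\lesssim1$. For bounded Borel $f\ge0$, define $F$ by $F(s_R)=0$ and
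$$
F'(s)=\frac2{\theta^2}\int_s^{s_B}\exp\Big(\frac2{\theta^2}\int_s^vB\Big)f(v)\,dv\ge0 .
$$
Then $\frac{\theta^2}2F''+BF'=-f$ almost everywhere, and $F'(s_B)=0$. It\^o's formula gives
\begin{equation}\label{eq:green}
\E\int_0^\tau f(\xi_t)dt\le F(s_B)\lesssim\int_{s_R}^{s_B}(s-s_R)f(s)\,ds .
\end{equation}
In particular $\E\tau<\infty$, and the expected time in the layer is $\lesssim\eta$. The first claim now follows from \eqref{eq:Mbar} and \eqref{eq:cell}.

\medskip\noindent{\bf (iv) Number of steps.} Consider a step that starts at $s_i$, with $i\ge2$. By \eqref{eq:cell}, the drift of $(\xi-s_i)^2$ is bounded by a constant. The probability that the step ends at $s_{i\pm1}$ is therefore $\lesssim l_i^{-2}$ times its expected duration. Summing over steps, the expected number of completed steps of this kind is
$$
\lesssim\E\int_0^\tau\bar\rho(\xi_t)^{-2}dt\lesssim M(\eta).
$$
This counts every step outside cell $1$, except perhaps the first and the last. Two consecutive steps never both use cell $1$. The second claim follows.
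\end{proof}

\subsection{The Rate for an Arbitrary Menu}

\begin{thm}\label{thm:main}
Let Assumption \ref{as:u} hold, let $\B$ be a compact menu with $\nu\neq0$, and let $0<x<x_R$. Let $M$ be given by \eqref{eq:M}, and let $\eta_N$ be the largest solution of $M(\eta)=N$. Then, for small $\eta$ and large $N$:
\begin{itemize}
\item[(a)] $V(x)-V^\eta(x)\asymp\eta M(\eta)$.
\item[(b)] $V(x)-V_N(x)\asymp N\eta_N$.
\item[(c)] $N^{-2}\lesssim V(x)-V_N(x)\lesssim N^{-1}$.
\end{itemize}
In particular, no strategy with a bounded number of job changes is optimal.
\end{thm}

\begin{proof}
Part (a) follows from Propositions \ref{pro:lower} and \ref{pro:upper} and \eqref{eq:loss}. Lemma \ref{lem:range} gives $N^{-3}\lesssim\eta_N\lesssim N^{-2}$, so (c) follows from (b).

A strategy with at most $N$ changes pays at most $\eta N$ in fees. So, for some $C\ge1$,
$$
V(x)-V_N(x)\ge C^{-1}\eta M(\eta)-\eta N .
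$$
At $\eta=\eta_{2CN}$ the right side equals $N\eta_{2CN}$, which is $\gtrsim N\eta_N$ by Lemma \ref{lem:doubling}.

For the upper bound we must turn a bound on the expected number of changes into a bound on every path. Let $N_j=\lfloor2^{-j}N\rfloor$, and fix a small $\vartheta\in(0,1)$. In stage $j=1,2,\dots$, the agent runs the rule of Proposition \ref{pro:upper} from her current state, with parameter $\eta_{\vartheta N_j}$. She moves to the next stage if she completes $N_j$ steps without retiring. Stages are used as long as $\vartheta N_j\ge N_0$, where $N_0$ is large enough for Lemma \ref{lem:doubling} and Proposition \ref{pro:upper} to apply. After the last stage $j^*$ she gives up. She changes jobs at most $\sum N_j\le N$ times.

The full rule of stage $j$ has an expected number of steps $\lesssim\vartheta N_j$. By Markov's inequality, we can choose $\vartheta$ so that each stage is completed with conditional probability at most $1/32$. By Lemma \ref{lem:doubling}, the conditional expected regret in stage $j$ is $\lesssim N_j\eta_{\vartheta N_j}\lesssim16^jN\eta_N$. Finally $2^{j^*}\gtrsim N$. So \eqref{eq:loss} gives
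$$
V(x)-V_N(x)\lesssim N\eta_N\sum_{j\ge1}16^j\,32^{-(j-1)}+32^{-j^*}\lesssim N\eta_N+N^{-5}\lesssim N\eta_N .\qedhere
$$
\end{proof}

The next result shows that neither bound in (c) can be improved, and that every exponent between them occurs.

\begin{thm}\label{thm:cantor}
Fix a market, a discount rate and a felicity function as in Section \ref{sec:model}. For every $d\in[0,1]$ there is a compact menu such that, for each $x\in(0,x_R)$,
$$
V(x)-V_N(x)\asymp N^{-2/(1+d)}\quad(N\to\infty),\qquad V(x)-V^\eta(x)\asymp\eta^{2/(3+d)}\quad(\eta\to0).
$$
\end{thm}

\begin{proof}
Choose a probability measure $\nu_0$, with support $F\subset[\log u'(3),\log u'(2)]$, such that
\begin{equation}\label{eq:regular}
\nu_0([v-t,v+t])\asymp t^d\qquad(v\in F,\ 0<t\le1).
\end{equation}
For $d=0$ take a point mass, and for $d=1$ a uniform distribution. For $0<d<1$ take the natural measure on a two-piece Cantor set with ratio $2^{-1/d}$.

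\medskip\noindent{\bf (i) The menu.} For small $\vartheta>0$, put $v_0=1/(1-\vartheta)$ and
$$
\bar k(s)=1-\vartheta-\vartheta\nu_0((-\infty,s)),\qquad
\bar\epsilon(s)=1+\int_{v_0}^{1/\bar k(s)}I\big(ve^{S(v)}\big)dv,
$$
where $S(v)=\inf\{s:1/\bar k(s)>v\}$. Let $\B$ be the closure of $\{(\bar\epsilon(s),\bar k(s)):s\in\mathbb R\}$.

At $z=e^s$, the last bracket in \eqref{eq:phi} for the job indexed by $s'$ equals
$$
\int_{v_0}^{1/\bar k(s')}\big[I(ve^{S(v)})-I(ve^s)\big]dv
$$
plus a term independent of $s'$. The integrand is non-negative for $v<1/\bar k(s)$ and non-positive for $v>1/\bar k(s)$. So the job indexed by $s$ is best at $e^s$. Hence $k(s+)\le\bar k(s)\le k(s)$, and left-continuity gives $k=\bar k$.

As $\vartheta\to0$, all jobs tend uniformly to $(1,1)$. Then $h(z)/z\to1$ at $z=u'(3)$, and $\varphi'(u'(2))\to-1$. Fix $\vartheta$ so small that $h(u'(3))>0>\varphi'(u'(2))$. Proposition \ref{pro:J} gives $z_R<u'(3)$ and $z_B>u'(2)$. Thus $F\subset(s_R,s_B)$ and $\nu=\vartheta\nu_0$.

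\medskip\noindent{\bf (ii) The rate.} Put $\Delta=\eta^{1/(3+d)}$. By \eqref{eq:regular}, $\rho\lesssim\Delta$ on $F$ and $\rho\gtrsim\Delta$ everywhere. Also $\rho\ge\operatorname{dist}(\cdot,F)$, and $\rho$ is $1$-Lipschitz. Hence
$$
\rho(s)\asymp\max\{\Delta,\operatorname{dist}(s,F)\}.
$$
By \eqref{eq:regular} and the identity $\int\nu_0([s-t,s+t])ds=2t$, the $t$-neighborhood of $F$ has Lebesgue measure $\asymp t^{1-d}$. Summing over $t=2^i\Delta$ gives $M(\eta)\asymp\Delta^{-1-d}$. Therefore $\eta_N\asymp N^{-(3+d)/(1+d)}$, and Theorem \ref{thm:main} finishes the proof.
\end{proof}

\subsection{The Exact Constant for Two Jobs}

We return to two jobs with $\epsilon_1>\epsilon_2$ and $\kappa_1<\kappa_2$. By \eqref{eq:phi}, $\varphi_1-\varphi_2$ has a unique zero $z_S=e^{s_S}$. Job $1$ is best above it and job $2$ below it. The condition $\nu\ne0$ reads $z_R<z_S<z_B$, and the case $d=0$ above shows that it can hold. Using \eqref{eq:ppm}, define
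$$
p_1=\frac{p_+}{p_+(s_S)},\qquad p_2=\frac{p_-}{p_-(s_S)},\qquad p=\min\{p_1,p_2\},\qquad\lambda=p_2'(s_S)-p_1'(s_S)>0 .
$$
On $[s_R,s_B]$, $p$ equals $p_i$ on the side where job $i$ is best. It is the discounted probability that $\xi^*$ reaches $s_S$ before $s_R$. Let
$$
\gamma=u(I(z_S/\kappa_2))-u(I(z_S/\kappa_1))>0,\qquad K=\frac{9\gamma}{\theta^2\lambda^3}.
$$

\begin{thm}\label{thm:two}
Let Assumption \ref{as:u} hold, let there be two jobs with $z_R<z_S<z_B$, and let $x=-J'(y)\in(0,x_R)$. Then
$$
\lim_{N\to\infty}N^2\big(V(x)-V_N(x)\big)=K\,p(\log y).
$$
\end{thm}

\begin{proof}
Let $\chi_1(s)=(s_S-s)^+$ and $\chi_2(s)=(s-s_S)^+$. Since $z\varphi_i'=\varphi_i-u(I(z/\kappa_i))$, we have $G_i=\gamma\chi_i+O(\chi_i^2)$. Put $\beta=\gamma/(3\theta^2)$, so that $K=27\beta/\lambda^3$. For a job $i$, let $j$ be the other job, and let $s^i_\Delta$ be the point where $\chi_i=\Delta>0$.

\medskip\noindent{\bf (i) Lower bound.} Fix $s'$ with $s_R<s'<\min\{s_S,\log y\}$. In this part only, define $p_2$, $p$, $\lambda$ and $K$ with $s'$ in place of $s_R$.

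Let $w_i$ solve $\hL w_i=G_i$ with $w_i(s_S)=w_i'(s_S)=0$. It vanishes where job $i$ is best. On the other side, $w_i(s^i_\Delta)=\beta\Delta^3+O(\Delta^4)$, and the derivative in $\Delta$ is $3\beta\Delta^2+O(\Delta^3)$. For small $A>0$ consider
$$
R_i(\Delta)=\frac{Ap_i-w_i}{p_j}(s^i_\Delta).
$$
Then $R_i(0+)=A$ and $R_i'(\Delta)=A\lambda(1+O(\Delta))-3\beta\Delta^2(1+O(\Delta))$. So $R_i$ increases up to a first critical point $\Delta_i\sim(A\lambda/(3\beta))^{1/2}$, and
$$
R_i(\Delta_i)=A+(2+o(1))K^{-1/2}A^{3/2}\qquad(A\to0).
$$
On $[s',s_B]$, let $\psi_i^A=Ap_i-w_i$ where $\chi_i\le\Delta_i$, and let $\psi^A_i=R_i(\Delta_i)p_j$ elsewhere. This function is $C^1$ because $R_i'(\Delta_i)=0$, and it is piecewise $C^2$. It satisfies
\begin{equation}\label{eq:psi}
\hL\psi_i^A+G_i\ge0,\qquad\psi_i^A(s')=0,\qquad(\psi_i^A)'(s_B)=0,\qquad Ap\le\psi^A_i\le R_i(\Delta_i)p .
\end{equation}

Fix $K'\in(0,K)$ and put $A_n=K'/(n+n_0)^2$. Then $A_{n-1}-A_n\ge2(K')^{-1/2}A_n^{3/2}$. For large $n_0$ it follows that
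\begin{equation}\label{eq:chain}
\psi_i^{A_n}\le A_{n-1}p\le\psi_j^{A_{n-1}}\qquad(n\ge1).
\end{equation}
Since $P$ has a positive minimum on $[s',s_B]$, we may also assume that $\psi_i^{A_n}\le P$ there for all $n\ge0$.

Take a strategy with at most $N$ changes, and let $n_t$ be $N$ minus the number made by time $t$. Let $T$ be the minimum of $\tau$ and the first time $\xi^*$ hits $s'$. Consider, up to time $T$, the process
$$
e^{-\delta t}\psi_{\zeta_t}^{A_{n_t}}(\xi^*_t)+\int_0^te^{-\delta v}G_{\zeta_v}(\xi_v^*)dv .
$$
It is bounded. Between changes it is a submartingale by \eqref{eq:psi}, and its jumps are non-negative by \eqref{eq:chain}. At $T$ its first term is at most $\one_{\{\tau<\infty\}}e^{-\delta\tau}P(\xi^*_\tau)$. Lemma \ref{lem:regret} now gives
$$
V(x)-V_N(x)\ge\frac{K'\,p(\log y)}{(N+n_0)^2}\qquad\text{for all }N\ge0 .
$$
Multiply by $N^2$ and let $N\to\infty$, then $K'\uparrow K$, and then $s'\downarrow s_R$.

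\medskip\noindent{\bf (ii) Upper bound.} The agent consumes $c_i(Z)$ in job $i$ and retires whenever $\xi$ reaches $s_R$. She first holds the best job until $\xi$ reaches $s_S$. This produces no regret, and it discounts all later losses by $p(\log y)$.

She then proceeds in cycles that start at $s_S$. Suppose she holds job $i$ and has $n$ changes left, and put
$$
\Delta=\frac3{\lambda n}.
$$
She keeps job $i$ until $\xi$ reaches $s^i_\Delta$, changes to job $j$, and waits for $\xi$ to return to $s_S$. She gives up when a fixed large number $n_0$ of changes remains. By \eqref{eq:usual}, the drift $b$ is bounded uniformly in $n$. It vanishes whenever she holds the best job.

Measure time from the start of a cycle. Let $T$ be the time of the change or of retirement, whichever is first, and put
$$
m=\E\big[e^{-\delta T}\one_{\{\xi_T=s^i_\Delta\}}\big],\qquad\Theta=\E\int_0^Te^{-\delta t}\one_{\{\chi_i(\xi_t)>0\}}dt .
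$$
Where $0<\chi_i\le\Delta$, the operator $\hL+b\frac{d}{ds}$ sends $\chi_i^2$ to $\theta^2+O(\Delta)$, sends $p_i$ to $O(1)$, and sends $\beta\chi_i^3$ to $G_i+O(\Delta^2)$. Where $\chi_i=0$, it annihilates all three. Before $T$, job $1$ can meet only the boundary $s_B$, where $p_1'=0$. Job $2$ can meet only $s_R$, where $p_2=0$. It\^o's formula for the three functions therefore gives, in turn,
$$
\Theta=O(\Delta^2),\qquad m\,p_i(s^i_\Delta)=1+O(\Delta^2),\qquad
\E\int_0^Te^{-\delta t}G_i(\xi_t)dt=\beta\Delta^3+O(\Delta^4).
$$
The return to $s_S$ produces no regret and has discount factor $p_j(s^i_\Delta)$. So the discount factor of the whole cycle is $m\,p_j(s^i_\Delta)=1-\lambda\Delta+O(\Delta^2)$.

Let $\Lambda_n\ge0$ be the loss of this rule from $s_S$ with $n$ changes left, maximized over the current job. Then $\Lambda_{n_0}<\infty$, and \eqref{eq:identity} gives
$$
\Lambda_n\le Kn^{-3}+O(n^{-4})+\big(1-3/n+O(n^{-2})\big)\Lambda_{n-1}.
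$$
For $L_n=n^3\Lambda_n$ this reads $L_n\le K+O(1/n)+(1+O(n^{-2}))L_{n-1}$. Since $\sum n^{-2}<\infty$, we first get $L_n=O(n)$. Substituting this back gives $L_n\le Kn+O(\log n)$. Hence
$$
V(x)-V_N(x)\le p(\log y)\Lambda_N\le K\,p(\log y)N^{-2}+O(N^{-3}\log N).\qedhere
$$
\end{proof}

\begin{rem}
Retirement and the borrowing constraint affect $K$ only through $\lambda$. The half-width $3/(\lambda n)$ of the band also depends on wages and preferences only through the three boundaries. The asymptotically optimal rule can therefore be computed directly from the solution of \citet{JK}.
\end{rem}

\section{Conclusion}\label{sec:end}

We have measured how well the optimal plan of a borrowing-constrained worker can be approximated with at most $N$ job changes. When two jobs are both in use, the least loss is asymptotic to an explicit multiple of $N^{-2}$. For a general compact menu that needs job changes, its order is $N\eta_N$, and the possible power laws are exactly $N^{-\alpha}$ with $1\le\alpha\le2$. We have obtained the exact constant only for two jobs, and we have not treated a mandatory retirement date.

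\appendix
\section{Proof of Proposition \ref{pro:J}}\label{app}

For $q\in(0,\hat z]$, let $J_q$ solve $\cL J_q+\varphi=0$ on $[q,\infty)$, with the same value and slope as $J_R$ at $q$. Since $\varphi$ is locally Lipschitz, so is $J_q''$. Variation of constants gives
\begin{equation}\label{eq:voc}
J_q'(z)-J_R'(z)=-\frac{2}{\theta^2(n_1-n_2)}\int_q^z\Big[n_1\Big(\frac zv\Big)^{n_1}-n_2\Big(\frac zv\Big)^{n_2}\Big]\frac{h(v)}{zv}\,dv ,
\end{equation}
and the square bracket is positive. As in \eqref{eq:diff}, $\cL_1J_q'=-\varphi'$ almost everywhere, where
$$
\cL_1=\tfrac{\theta^2}{2}z^2\tfrac{d^2}{dz^2}+(\delta-r+\theta^2)z\tfrac{d}{dz}-r .
$$
This operator annihilates $z^{n_1-1}$ and $z^{n_2-1}$.

\medskip\noindent{\bf The boundaries.} Let $E$ be the set of $q\in(0,\hat z]$ for which $J_q'$ has a zero. Note that $J_q'(q)<0$. By \eqref{eq:voc}, $\hat z\notin E$. Since $h(v)\le-v$ near $0$ and $n_1>1$, the same formula gives $J_q'(\hat z)\to\infty$ as $q\to0$. So $E$ is not empty. Put $z_R=\sup E$.

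Take $q_n\in E$ with $q_n\to z_R$, and let $t_n$ be the first zero of $J_{q_n}'$. We claim that $(t_n)$ is bounded. Choose $z_1>\hat z$ and $e_0>0$ such that $\varphi'\ge re_0$ on $[z_1,\infty)$. Choose $C>0$ such that $J_{q_n}'(z_1)\ge e_0-C$ for all $n$. If $t_n>z_1$, the maximum principle for $\cL_1$ gives
$$
J_{q_n}'(z)\ge e_0-C(z/z_1)^{n_2-1}-e_0(z/t_n)^{n_1-1}\qquad(z_1\le z\le t_n).
$$
For large $t_n$ the right side is positive at $z=\sqrt{t_n}$, which contradicts the choice of $t_n$. This proves the claim.

By continuous dependence, $z_R\in E$, and so $z_R<\hat z$. Let $J=J_R$ on $(0,z_R]$ and $J=J_{z_R}$ on $[z_R,\infty)$. Let $z_B$ be the first zero of $J'$. For $q\in(z_R,\hat z]$ we have $J_q'<0$, so in the limit $J'\le0$. Thus $z_B$ is an interior maximum of $J'$, and $J''(z_B)=0$.

\medskip\noindent{\bf Convexity.} The equations for $J$ and $J_R$ give
\begin{equation}\label{eq:second}
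J''(z_R+)-J_R''(z_R)=-\frac{2h(z_R)}{\theta^2z_R^2}>0 .
\end{equation}
Let $z_0\in(z_R,z_B]$ be the first zero of $J''$. The function $w=J'-J'(z_0)$ has zero value and slope at $z_0$. It solves $\cL_1w=f$, where $f=rJ'(z_0)-\varphi'$ is strictly decreasing and left-continuous. By variation of constants, if $f$ has one strict sign between $z_0$ and $z$, then $w(z)$ has that sign.

Since $w<0$ on $[z_R,z_0)$, we must have $f(z_0)<0$. Then $f<0$ to the right of $z_0$, so $J'<J'(z_0)\le0$ there. This forces $z_0=z_B$. It follows that $\varphi'(z_B)=-f(z_B)>0$, and that $J'''(z_B-)=2f(z_B)/(\theta^2z_B^2)<0$. Together with $J''>0$ on $[z_R,z_B)$, this gives $J''(z)\gtrsim z_B-z$.

\medskip\noindent{\bf The obstacle.} By \eqref{eq:voc}, $J-J_R>0$ on $(z_R,\hat z]$. Suppose that $z_B>\hat z$ and that the minimum of $J-J_R$ on $[\hat z,z_B]$ is non-positive. It is not attained at $\hat z$. It is not attained at $z_B$, where the derivative is $-J_R'(z_B)>0$. At an interior minimum we would have $\cL(J-J_R)\ge0$, whereas $\cL(J-J_R)=-h<0$. So $J>J_R$ on $(z_R,z_B]$. With \eqref{eq:second}, this gives $J-J_R\gtrsim(z-z_R)^2$. \qed

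\end{document}
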